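\documentclass[11pt,letterpaper]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm}
\usepackage{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vp}{\bm{p}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\ftrl}{\texttt{FTRL}}
\newcommand{\KKTgap}{\mathsf{KKTGap}}
\newcommand{\defeq}{\coloneqq}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Follow the Regularized Leader Does Not Converge\\
in Four Dimensions: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

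\begin{abstract}
Follow the regularized leader (FTRL) selects its iterates from the sum of all past gradients. Anagnostides, Panageas, Patris, and Sandholm recently proved that this can keep it away from stationarity forever: on a certain infinitely differentiable objective, the Karush-Kuhn-Tucker (KKT) gap of continuous-time Euclidean FTRL never drops below a positive constant. Their example has $1026$ variables, and its analysis rests on dwell-time estimates, a covering lemma, and an induction over oscillations. In this paper, we prove the same theorem without any of these steps. Our example has four variables, its trajectory has a closed form, and its KKT gap is at least $1/4$ at all times. The idea is to make the oscillation exactly periodic in logarithmic time, which reduces the analysis to one elementary integral. We also show that no such example exists on a box of dimension less than four.
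\end{abstract}

\section{Introduction}

\emph{Follow the regularized leader} ($\ftrl$) is one of the basic algorithms of online learning~\citep{Shalev12}. With Euclidean regularization, it adds up the gradients seen so far and projects the sum onto the feasible set. When run in continuous time on a fixed objective, it improves that objective monotonically, which suggests that it should approach first-order stationarity.

\citet{APPS} showed that it need not. Their mechanism is easy to describe. Two coordinates oscillate forever, while the others rest on the boundary. A resting coordinate repeatedly sees a gradient pointing into the feasible set, but it never moves because its \emph{cumulative} gradient points outward. The verification is considerably harder. The oscillation slows down unevenly, so one has to estimate how long the trajectory spends in each of many small regions. This leads to the following question:
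\begin{quote}
\centering
\emph{Is there a counterexample that can be verified by direct substitution?}
\end{quote}
We give one in this paper.

\subsection{Our results}

We prove the main theorem of~\citet[Theorem~1.1]{APPS}, for the same dynamics and the same measure of stationarity, in the following explicit form.

\begin{theorem}
\label{thm:main}
There is a function $\Phi\in C^\infty(\R^4)$ such that continuous-time $\ftrl$ with Euclidean regularization on $\cX=[-1,1]^2\times[1,2]^2$ satisfies $\KKTgap(\vx(t))\ge 1/4$ for every $t\ge0$.
\end{theorem}

\paragraph{Proof overview} We choose the trajectory first, including its speed:
\[
    \vx(t)=\Bigl(\frac{\tau}{1+\tau},\ \sin5\tau,\ 1,\ 1\Bigr),
    \qquad \tau=\log(1+t).
\]
The first coordinate is increasing, so it serves as a clock. This lets us write down a potential, affine in $x_2$, that generates the motion of the first two coordinates (Section~\ref{sec:flow}). The last two coordinates are given the gradients
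\[
    \tfrac14+x_2-x_2^2
    \qquad\text{and}\qquad
    \tfrac14-x_2-x_2^2 .
\]
For $|x_2|\le1$, the larger of these is at least $1/4$, which gives the KKT gap. Along the trajectory, however, each equals $-1/4$ plus two sinusoids in $\log(1+t)$. These can be integrated exactly, and they are too small to release either coordinate from the boundary (Section~\ref{sec:main}).

\paragraph{Comparison with the original proof} The architecture is due to~\citet{APPS}. From them we take the planar flow along a topologist's sine curve, its smoothness argument, and the auxiliary coordinates whose gradients are concave quadratics in $x_2$. They use $1024$ quadratics, each positive only on a narrow window. They then prove dwell-time bounds for these windows (their Lemma~3.4), estimate the cumulative gradients over complete oscillations (Lemma~4.2), and treat incomplete oscillations by induction (Lemma~4.3). They also prove that the trimmed windows cover $[-1,1]$, and add a correction term to start the induction.

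Our proof makes three changes. Prescribing the speed replaces the dwell-time bounds and the induction by one integral. Because that integral captures cancellation, two wide quadratics suffice, and the covering lemma becomes the inequality $|z|\ge z^2$ on $[-1,1]$. Finally, translating the auxiliary intervals removes the need for a correction term. We use no result of their paper.

\paragraph{Convergence on low-dimensional boxes} A separate argument shows that, among boxes, our example has the least possible dimension.

\begin{theorem}
\label{thm:low}
Let $\cX\subset\R^d$ be a product of compact intervals of positive length, and let $\nabla\Phi$ be Lipschitz on $\cX$. If $d\le3$, then continuous-time $\ftrl$ with Euclidean regularization satisfies $\liminf_{t\to\infty}\KKTgap(\vx(t))=0$. If $d\le2$, then $\KKTgap(\vx(t))\to0$.
\end{theorem}

\subsection{Further related work}

\paragraph{Nonconvergent gradient flows} Smooth functions with bounded but nonconvergent gradient trajectories are classical; see~\citet{Curry44}, \citet{Palis82}, and~\citet{Absil05}. Fitting a function to gradients prescribed along a curve is a standard idea in the spirit of~\citet{Whitney34}, although we need no extension theorem. Using a coordinate as a clock is also standard; a recent use for mirror descent appears in~\citet{Vansover26}.

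\paragraph{FTRL on nonconvex objectives} Before their nonconvergence theorem, \citet{APPSexp} proved exponential lower bounds for $\ftrl$ in potential games. On the positive side, \citet{APPS} proved convergence for analytic objectives on polytopes, so a non-analytic objective is unavoidable in Theorem~\ref{thm:main}. \citet{Liu22} obtained rates for nonconvex dual averaging. Their measure of progress is the change between consecutive iterates, which can be small while the KKT gap is large.

\section{Preliminaries}

We recall the setting of~\citet{APPS}.

\subsection{Constrained optimization and KKT gap}

The goal is to maximize a function $\Phi$ with Lipschitz gradient over a convex compact set $\cX\subset\R^d$. We write $\partial_i$ for the partial derivative in $x_i$.

\begin{definition}[KKT gap]
For $\vx\in\cX$, let $\KKTgap(\vx)\defeq\max_{\vx'\in\cX}\langle\vx'-\vx,\nabla\Phi(\vx)\rangle$.
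\end{definition}

\subsection{Follow the regularized leader}

The trajectory of continuous-time $\ftrl$ with Euclidean regularization is determined by
\begin{equation}
\label{eq:ftrl}
    \vx(t)=\Pi_\cX(\vy(t)),
    \qquad
    \vy(t)=\int_0^t\nabla\Phi(\vx(r))\,dr,
\end{equation}
where $\Pi_\cX$ is the Euclidean projection. On a box, $\Pi_\cX$ clips each coordinate to its interval. The vector field $\vy\mapsto\nabla\Phi(\Pi_\cX(\vy))$ is globally Lipschitz, so~\eqref{eq:ftrl} has exactly one solution on $[0,\infty)$. To identify the trajectory, it is therefore enough to exhibit a curve that satisfies~\eqref{eq:ftrl}.

\section{Gradient flow in logarithmic time}
\label{sec:flow}

We first construct a smooth function on the plane whose gradient flow from the origin is
\begin{equation}
\label{eq:curve}
    \xi_1(t)\defeq\frac{\tau}{1+\tau},
    \qquad
    \xi_2(t)\defeq\sin5\tau,
    \qquad\text{where }\tau=\tau(t)\defeq\log(1+t).
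\end{equation}
For $s<1$, write $u=u(s)\defeq s/(1-s)$, so that $u(\xi_1)=\tau$. Define
\[
    a(s)\defeq(1-s)^2e^{-u},
    \qquad
    b(s)\defeq5e^{-u}\cos5u,
    \qquad
    c(s)\defeq b'(s)\sin5u,
\]
and extend all three functions by zero to $s\ge1$. The planar potential is
\[
    \Psi(x_1,x_2)\defeq x_2\,b(x_1)+\int_0^{x_1}\bigl(a(s)-c(s)\bigr)\,ds .
\]

\begin{lemma}[Planar flow]
\label{lem:flow}
We have $\Psi\in C^\infty(\R^2)$ and $(\dot\xi_1,\dot\xi_2)=\nabla\Psi(\xi_1,\xi_2)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Consider the functions of $s<1$ of the form $e^{-u}P(u,\cos5u,\sin5u)$, with $P$ a polynomial. This class is closed under differentiation because $u'=(1+u)^2$. Each member tends to $0$ as $s\uparrow1$ because $u\to+\infty$. Hence all derivatives of each member tend to $0$, and its extension by zero is $C^\infty$. The class contains $e^{-u}$, $b$, and $c$, so $a$, $b$, $c$, and $\Psi$ are $C^\infty$.

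Since $\dot\tau=e^{-\tau}$ and $1-\xi_1=1/(1+\tau)$, differentiating~\eqref{eq:curve} gives $\dot\xi_1=a(\xi_1)$ and $\dot\xi_2=b(\xi_1)$. Also $c(\xi_1)=\xi_2\,b'(\xi_1)$, so
\[
    \nabla\Psi(\xi_1,\xi_2)
    =\bigl(\xi_2\,b'(\xi_1)+a(\xi_1)-c(\xi_1),\ b(\xi_1)\bigr)
    =\bigl(a(\xi_1),\ b(\xi_1)\bigr).\qedhere
\]
\end{proof}

\section{Main result: from the plane to four dimensions}
\label{sec:main}

We now add the two auxiliary coordinates. Let $q(z)\defeq\frac14+z-z^2$ and
\begin{equation}
\label{eq:Phi}
    \Phi(\vx)\defeq\Psi(x_1,x_2)+(x_3-1)\,q(x_2)+(x_4-1)\,q(-x_2).
\end{equation}
The next lemma bounds the cumulative gradients of $x_3$ and $x_4$.

\begin{lemma}[Cumulative gradients]
\label{lem:cum}
For all $t\ge0$, we have $Y_\pm(t)\defeq\int_0^t q(\pm\xi_2(r))\,dr\le\frac12$.
\end{lemma}

\begin{proof}
The double-angle formula gives $q(\pm\sin5\tau)=-\frac14\pm\sin5\tau+\frac12\cos10\tau$. For $k>0$,
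\[
    \left|\int_0^t e^{\iu k\tau(r)}\,dr\right|
    =\left|\int_0^t(1+r)^{\iu k}\,dr\right|
    =\left|\frac{(1+t)^{1+\iu k}-1}{1+\iu k}\right|
    \le\frac{t+2}{k}.
\]
Taking the imaginary part for $k=5$ and the real part for $k=10$, we obtain
\[
    Y_\pm(t)\le-\frac t4+\frac{t+2}{5}+\frac{t+2}{20}=\frac12.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:flow}, $\Phi\in C^\infty(\R^4)$. Let $\vx(t)\defeq(\xi_1(t),\xi_2(t),1,1)$. The factors $x_3-1$ and $x_4-1$ in~\eqref{eq:Phi} vanish on this curve, so the same lemma gives $\nabla\Phi(\vx(t))=(\dot\xi_1,\dot\xi_2,q(\xi_2),q(-\xi_2))$. Since $\xi_1(0)=\xi_2(0)=0$,
\[
    \int_0^t\nabla\Phi(\vx(r))\,dr=\bigl(\xi_1(t),\ \xi_2(t),\ Y_+(t),\ Y_-(t)\bigr).
\]
The first two entries lie in $[-1,1]$, and the last two are less than $1$ by Lemma~\ref{lem:cum}. The projection of this vector onto $\cX=[-1,1]^2\times[1,2]^2$ is therefore $\vx(t)$. Thus $\vx(t)$ solves~\eqref{eq:ftrl} and is the $\ftrl$ trajectory.

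At any time $t$, consider raising $x_3$ from $1$ to $2$ if $\xi_2\ge0$, and raising $x_4$ from $1$ to $2$ otherwise. This deviation shows that
\[
    \KKTgap(\vx(t))\ge q(|\xi_2|)=\tfrac14+|\xi_2|\,(1-|\xi_2|)\ge\tfrac14.\qedhere
\]
\end{proof}

The proof of the main theorem is now complete, and the rest of the paper is supplementary.

\paragraph{Starting at the origin} Our example uses the standard initialization $\vy(0)=\bm0$. The example of~\citet{APPS} also has $\bm0\in\cX$, although their theorem does not require it. A correction term like theirs gives this property with the same dimension and constant. On $[0,3]\times[-1,1]\times[0,1]^2$, take the objective
\[
    \Psi(x_1,x_2)+x_3\bigl(q(x_2)-2a(x_1)\bigr)+x_4\bigl(q(-x_2)-2a(x_1)\bigr).
\]
Along $(\xi_1,\xi_2,0,0)$, the last two cumulative gradients are $Y_\pm-2\xi_1$. Lemma~\ref{lem:cum} and $q\le1/2$ give $Y_\pm\le\min\{t,1\}/2$, while $\tau\ge t/(1+t)$ gives $\xi_1\ge t/(1+2t)\ge\min\{t,1\}/3$. Hence $Y_\pm-2\xi_1\le0$, and this curve is the $\ftrl$ trajectory. Raising $x_1$ to $3$ and the appropriate auxiliary coordinate to $1$ shows that the KKT gap is at least $(3-\xi_1)a(\xi_1)+q(|\xi_2|)-2a(\xi_1)\ge1/4$.

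\section{Convergence on low-dimensional boxes}

Our example uses two coordinates to oscillate and two more that take turns providing the gap. Theorem~\ref{thm:low}, proved in Appendix~\ref{app:low}, shows that none can be spared on a box. In outline, $\ftrl$ never returns to a point it has left, so a nonconvergent trajectory needs two free coordinates near each of its limit points. The corresponding partial derivatives must vanish there. In three dimensions, this leaves one coordinate to provide the gap at all limit points. Its gradient then has a fixed sign, and $\ftrl$ eventually follows it.

For $d=3$, the limit inferior in Theorem~\ref{thm:low} cannot be replaced by a limit. If we delete $x_4$ and its term from~\eqref{eq:Phi}, the trajectory is $(\xi_1,\xi_2,1)$. Its gap is at least $q(1/2)=1/2$ whenever $\xi_2=1/2$, which happens at arbitrarily late times.

\section{Conclusions}

We gave a four-dimensional example on which $\ftrl$ can be solved in closed form and keeps a KKT gap of at least $1/4$. This recovers the nonconvergence theorem of~\citet{APPS} from one differentiation and one integral. Four dimensions are necessary on boxes. We leave open whether fewer suffice on other convex sets.

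\appendix

\section{Convergence on low-dimensional boxes}
\label{app:low}

This appendix proves Theorem~\ref{thm:low}; it is not used for Theorem~\ref{thm:main}. Write $\cX=\cX_1\times\dots\times\cX_d$. The KKT gap is continuous, and it is the sum over $i$ of the contributions $\max_{z\in\cX_i}(z-x_i)\,\partial_i\Phi(\vx)$.

We begin by rederiving the potential property~\citep[proof of Lemma~2.2]{APPS}. The curves $\vx$ and $\vy$ are Lipschitz. Clipping is nondecreasing and $1$-Lipschitz, so $\dot y_i\dot x_i\ge\dot x_i^2$ almost everywhere. Summing over $i$ and integrating gives
\[
    \int_t^{t'}\|\dot\vx(r)\|_2^2\,dr\le\Phi(\vx(t'))-\Phi(\vx(t))
    \qquad\text{for }t\le t'.
\]
This has two consequences, the second by boundedness of $\Phi$ and the Cauchy-Schwarz inequality.
\begin{enumerate}
    \item[(i)] If $\vx(t)=\vx(t')$, then $\vx$ is constant on $[t,t']$.
    \item[(ii)] $\max_{|h|\le1}\|\vx(t+h)-\vx(t)\|_2\to0$ as $t\to\infty$.
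\end{enumerate}
Let $\Omega$ be the set of limit points of $\vx(t)$ as $t\to\infty$. As for any bounded continuous curve, $\Omega$ is nonempty, compact, and connected, and the distance from $\vx(t)$ to $\Omega$ tends to zero. For $\vp\in\Omega$, let $S(\vp)\defeq\{i:\partial_i\Phi(\vp)\ne0\}$.

\begin{claim}
\label{claim:sign}
If $i\in S(\vp)$ for every $\vp\in\Omega$, then coordinate $i$ contributes zero to the KKT gap on $\Omega$.
\end{claim}

\begin{proof}
By connectedness, $\partial_i\Phi$ has one sign on $\Omega$, say positive. Then $\dot y_i$ is eventually bounded below by a positive constant, so $y_i\to+\infty$. Hence $p_i=\max\cX_i$ for every $\vp\in\Omega$, and the contribution is zero. The negative case is symmetric.
\end{proof}

\begin{claim}
\label{claim:line}
If $\vp\in\Omega$ and $|S(\vp)|\ge d-1$, then $\Omega=\{\vp\}$.
\end{claim}

\begin{proof}
Choose $\epsilon,\rho>0$, both smaller than every side length of $\cX$, such that $|\partial_i\Phi|\ge\epsilon$ for all $i\in S(\vp)$ at all points of $\cX$ within distance $2\rho$ of $\vp$. Fix $i\in S(\vp)$, and consider a large $t$ with $\|\vx(t)-\vp\|_2\le\rho$. By~(ii), $|\dot y_i|\ge\epsilon$ on $[t-1,t+1]$, and by continuity $\dot y_i$ has one sign there. If $x_i(t)$ were interior to $\cX_i$, we would have $y_i(t)\in\cX_i$. The values of $y_i$ on $[t-1,t+1]$ would then cover a subinterval of $\cX_i$ of length $\epsilon$. This gives $|x_i(t+1)-x_i(t-1)|\ge\epsilon$, contradicting~(ii).

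So $x_i(t)$ is an endpoint of $\cX_i$ at all such times. Since $\vp$ is a limit point, $p_i$ is an endpoint as well, and the choice of $\rho$ forces $x_i(t)=p_i$. As $|S(\vp)|\ge d-1$, all sufficiently late points of the trajectory within distance $\rho$ of $\vp$ lie on one line through $\vp$.

Suppose that $\Omega$ contains a point $\vp'\ne\vp$, and decrease $\rho$ so that $\rho<\|\vp'-\vp\|_2$. The trajectory meets the sphere of radius $\rho$ around $\vp$ at arbitrarily late times, and the line meets this sphere in only two points. One of them is therefore visited at arbitrarily late times. By~(i), the trajectory is eventually constant, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
By continuity, it suffices to show that the gap vanishes everywhere on $\Omega$ if $d\le2$, and somewhere on $\Omega$ if $d=3$. Coordinates outside $S(\vp)$ contribute zero at $\vp$, so if $\Omega$ is a single point, Claim~\ref{claim:sign} finishes the proof.

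Otherwise, Claim~\ref{claim:line} gives $|S(\vp)|\le d-2$ for every $\vp\in\Omega$. If $d\le2$, then $\nabla\Phi$ vanishes on $\Omega$. If $d=3$ and some $S(\vp)$ is empty, the gap vanishes at $\vp$. In the remaining case, every $S(\vp)$ is a singleton. The three relatively open sets $\{\vp\in\Omega:i\in S(\vp)\}$ are then disjoint and cover $\Omega$, so by connectedness one of them equals $\Omega$. Claim~\ref{claim:sign} now shows that the gap vanishes on $\Omega$.
\end{proof}

\end{document}
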